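# Descent on a Fixed Gap Function at the Optimal Rate for Monotone Equilibrium Problems with Lipschitz Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a descent method for solvable equilibrium problems on closed convex, possibly unbounded, subsets of $\mathbb R^n$. The bifunction is convex and lower semicontinuous in its first argument and has Lipschitz coupling between its arguments. It is either monotone or satisfies Mastroeni's gradient condition in non-strict form. Each iteration solves sixteen strongly convex subproblems and decreases one fixed gap function, which is $O(1/k^2)$ after $k$ iterations. Among dimension-free rates for deterministic methods, this order is optimal. For monotone bifunctions the whole sequence converges. With a sufficiently large regularization parameter, descent and the rate extend to monotone games with Lipschitz coupling and Lipschitz Hessians.

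**Key words:** convergence rates, descent methods, equilibrium problems, gap functions, monotone games.

## 1. Introduction

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f:K\times K\to\mathbb R$ vanish on the diagonal. We study the equilibrium problem

$$\text{find } y^*\in K \text{ s.t. } f(x,y^*)\ge 0,\quad \forall x\in K, \tag{$EP$}$$

and denote its solution set by $S$. The choice $f(x,y)=\langle F(y),x-y\rangle$ gives a variational inequality. Optimization, saddle point and Nash problems have the same form [6].

Extending the work of Fukushima [8] and Zhu and Marcotte [18], Mastroeni [11] associated with $EP$ the gap function

$$h(y):=\max_{x\in K}\,[-f(x,y)-H(x,y)], \tag{1}$$

where the auxiliary term $H$ is strongly convex in $x$. He proposed to minimize $h$ by a line search from $y$ towards the maximizer $x(y)$. His convergence theorems state that accumulation points solve $EP$ when $K$ is compact, the data are smooth, and the condition

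$$\langle f'_x(x,y)+f'_y(x,y),x-y\rangle\ge0,\quad\forall x,y\in K, \tag{2}$$

holds for $f+H$. For the usual choice $H=\frac\alpha2\|x-y\|^2$, this is a condition on $f$ alone; we write $h_\alpha$ for the corresponding gap function. No rate is given. Moreover, the argument needs (2) to be strict for $x\ne y$ (see Example 3.1, and [3, 5] for the strict condition).

Several later methods avoid strictness by changing the gap function or the problem during the run [2, 4, 14]. Alshahrani [1] obtains linear rates for strongly monotone variational inequalities, and convergence without a rate for strongly monotone $EP$.

The closest result known to us is due to Latafat, Tatarenko and Bemporad [10, Theorem 2.5], for games and, more generally, structured inclusions. They assume that $f'_x(x,\cdot)$ is Lipschitz and that the *linearization condition*

$$f(x,y)\le\langle G(x),x-y\rangle,\quad\forall x,y\in K,\qquad G(x):=f'_x(x,x), \tag{3}$$

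holds. Their method converges, decreases $h_\alpha$, and gives $h_\alpha(y_k)=o(1/k)$. They also show that its descent property can fail when $G$ is merely monotone.

We improve both the rate and the monotonicity hypothesis. Our assumptions, with constants $L,\tau\ge0$, are:

- **(A1)** $f(\cdot,y)$ is convex and lower semicontinuous on $K$, for every $y\in K$;
- **(A2)** $|f(x,y)-f(x',y)-f(x,y')+f(x',y')|\le L\|x-x'\|\,\|y-y'\|$, for all $x,x',y,y'\in K$;
- **(A3)** $f(y+e,y)\le f(y+2e,y+e)+\tau\|e\|^3$, whenever $y,\ y+2e\in K$.

None of them requires differentiability. We call (A2) *Lipschitz coupling*; it holds if $f'_x(x,\cdot)$ is $L$-Lipschitz for every $x$. Assumption (A3) holds with $\tau=0$ if $f$ is monotone, or satisfies (2), or satisfies (3). It holds for some $\tau$ if $G$ is monotone and $f''_{xx}$ is Lipschitz.

Under (A1)–(A3), with $S\neq\emptyset$ and sufficiently large parameters in $H$, we prove that our method strictly decreases a fixed function of the form (1) and that

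$$h(y_k)=O(1/k^2)$$

(Theorem 3.1). The whole sequence converges if, in addition, $f$ is pseudomonotone or satisfies (3) (Theorem 3.2). The order $1/k^2$ is optimal in the sense of Proposition 4.3. Assumption (A2) is absent from [11]. Without it we prove a result with no rate: for compact $K$ and smooth $f$, our choice of $H$ makes Mastroeni's line search valid under the non-strict condition (2).

The method has two ingredients. First, $y_{k+1}$ is approximately the midpoint of $y_k$ and $x(y_{k+1})$, which is the configuration controlled by (A3). Approximating an implicit step by a few fixed point iterations is an idea of Nemirovski [12]. Second, $H$ contains a term, odd in $x-y$, that pulls towards a fixed point with a strength comparable to the residual. This is inspired by Halpern's anchoring [9], which gives $O(1/k^2)$ squared residuals for Lipschitz monotone operators [7, 17], and by its adaptive version [15]. Here the anchor is part of the gap function, and the rate follows from the decrease of that function.

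We end with some terminology. The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ on $K\times K$, and *strongly monotone* with modulus $\mu>0$ if this sum is at most $-\mu\|x-y\|^2$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le 0$. A *gap function* is a nonnegative function on $K$ whose zero set is $S$. Differentiability assumptions refer to an open set containing the domain.

## 2. Gap functions with an anchored auxiliary term

We first relate (A3) to the usual monotonicity conditions.

PROPOSITION 2.1 *Let (A1) hold. Then (A3) holds with $\tau=0$ in each of the following cases:*

*i) $f$ is monotone;*

*ii) $f$ is differentiable in $x$ and satisfies (3);*

*iii) $f$ is continuously differentiable and satisfies (2).*

*It holds with $\tau=M/2$ in the following case:*

*iv) $f$ is twice continuously differentiable in $x$, $G$ is monotone on $K$, and $\|f''_{xx}(x+e,y+e)-f''_{xx}(x,y)\|\le M\|e\|$ whenever the four points belong to $K$.*

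*Proof.* i) Monotonicity and then convexity of $f(\cdot,y+e)$ give
$$f(y+e,y)\le-f(y,y+e)\le f(y+2e,y+e).$$

ii) By (3) and convexity, $f(y+e,y)\le\langle G(y+e),e\rangle\le f(y+2e,y+e)$.

iii) By (2), the function $s\mapsto f(y+(s+1)e,y+se)$ has a nonnegative derivative on $[0,1]$.

iv) Taylor's formula reads
$$f(y+e,y)=\langle G(y),e\rangle+\int_0^1(1-s)\langle f''_{xx}(y+se,y)e,e\rangle\,ds.$$
Subtract it from the same formula with $y+e$ in place of $y$. The difference is at least $\langle G(y+e)-G(y),e\rangle-\frac M2\|e\|^3$. □

LEMMA 2.1 *Let (A2) and (A3) hold. For $w,w'\in K$, an integer $N\ge1$ and $e=(w'-w)/N$,*
$$N\,[f(w+e,w)+f(w'-e,w')]\le\frac{L\|w'-w\|^2+\tau\|w'-w\|^3}{N}.$$

*Proof.* Applying (A3) $N-1$ times along the segment gives $f(w+e,w)\le f(w',w'-e)+N\tau\|e\|^3$. By (A2), $f(w',w'-e)+f(w'-e,w')\le L\|e\|^2$. Combine the two inequalities and multiply by $N$. □

REMARK 2.1 If $f$ is differentiable in $x$, letting $N\to\infty$ shows that $G$ is monotone. Thus, for bifunctions with (A1), (A2) and Lipschitz $f''_{xx}$, assumption (A3) holds for some $\tau$ exactly when $G$ is monotone.

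We now define the auxiliary term. Fix $a\in K$ and $\alpha,R>0$, and put

$$v(y):=\frac{y-a}{R+\|y-a\|},\qquad \theta(r):=\frac{Rr}{R+r},$$

$$H(x,y):=\frac\alpha2\|x-y\|^2+\frac{\alpha}{32}\,\theta(\|x-y\|)\,\langle v(y),x-y\rangle. \tag{4}$$

Since $\|v\|<1$ and $\theta(r)\le r$,

$$\tfrac{15}{32}\alpha\|x-y\|^2\le H(x,y)\le\tfrac{17}{32}\alpha\|x-y\|^2. \tag{5}$$

The next lemma shows in particular that $H$ is an auxiliary function in the sense of [11].

LEMMA 2.2 *The function $H$ is continuously differentiable and $H'_x(y,y)=0$. Moreover, $H(\cdot,y)$ is strongly convex with modulus $\frac{15}{16}\alpha$, and $H'_x(x,\cdot)$ is Lipschitz with modulus $\frac{35}{32}\alpha$. If $y$ and $y+e$ lie within distance $\rho$ of $a$, then*

$$H(y+2e,y+e)-H(y+e,y)\ge\frac{\alpha R}{32(R+\rho)^2}\,\theta(\|e\|)\,\|e\|^2. \tag{6}$$

*Proof.* The map $v$ is continuously differentiable. Its Jacobian at $y$ is symmetric, with eigenvalues between $R/(R+\|y-a\|)^2$ and $1/R$. The left side of (6) equals $\frac\alpha{32}\theta(\|e\|)\langle v(y+e)-v(y),e\rangle$, so (6) follows.

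Let $B(w,d):=\theta(\|d\|)\langle w,d\rangle$. For $r=\|d\|>0$ and $u=d/r$,

$$B'_d(w,d)=\theta(r)w+\theta'(r)\langle w,u\rangle d. \tag{7}$$

This gradient extends continuously by $B'_d(w,0)=0$. It is linear in $w$, with norm at most $(\theta(r)+r\theta'(r))\|w\|\le R\|w\|$.

For a unit vector $\xi$ and $s=\langle u,\xi\rangle$,
$$\langle B''_{dd}\,\xi,\xi\rangle=\theta'(r)\langle w,2s\xi+(1-s^2)u\rangle+r\theta''(r)s^2\langle w,u\rangle .$$
We have
$$\|2s\xi+(1-s^2)u\|^2=4-3(1-s^2)^2\le4,\qquad 2\theta'(r)+r|\theta''(r)|=\frac{2R^2(R+2r)}{(R+r)^3}\le2.$$
Hence $B'_d(w,\cdot)$ is Lipschitz with modulus $2\|w\|$.

Finally, $H'_x(x,y)=\alpha(x-y)+\frac\alpha{32}B'_d(v(y),x-y)$. The last term is Lipschitz with modulus $\frac{2\alpha}{32}$ in $x$ and $\frac{3\alpha}{32}$ in $y$, which proves the remaining claims. □

From now on, $\Phi:=f+H$, and $h$ is given by (1) and (4).

THEOREM 2.1 *Let (A1) hold. For each $y\in K$, the function $\Phi(\cdot,y)$ has a unique minimizer $x(y)$ on $K$, and for all $x\in K$,*

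$$f(x,y)-f(x(y),y)\ge\langle H'_x(x(y),y),x(y)-x\rangle, \tag{8}$$

$$\Phi(x,y)+h(y)\ge\tfrac{15}{32}\alpha\|x-x(y)\|^2. \tag{9}$$

*The function $h$ is a gap function, and $S=\{y\in K:x(y)=y\}$. If also (A2) holds and $\alpha\ge100L$, then $\Phi$ satisfies (A2) with constant $\frac98\alpha$, and for all $y,z\in K$,*

$$\|x(y)-x(z)\|\le\tfrac65\|y-z\|, \tag{10}$$

$$\Phi(x(z),y)+h(y)\le\tfrac{27}{40}\alpha\|y-z\|^2. \tag{11}$$

*Proof.* The function $\Phi(\cdot,y)$ is lower semicontinuous and strongly convex with modulus $\sigma=\frac{15}{16}\alpha$. This gives the unique minimizer, its optimality condition (8), and (9).

Taking $x=y$ in (9) shows that $h(y)\ge0$ and that $h(y)=0$ implies $x(y)=y$. By (8), $x(y)=y$ implies $y\in S$. If $y\in S$, then $\Phi(\cdot,y)\ge0$, so $h(y)=0$.

By Lemma 2.2, $\Phi$ satisfies (A2) with constant $L+\frac{35}{32}\alpha\le\Lambda:=\frac98\alpha$. With $s=\|x(y)-x(z)\|$, this gives
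$$[\Phi(x(z),y)+h(y)]+[\Phi(x(y),z)+h(z)]\le\Lambda s\|y-z\|.$$
Each bracket is at least $\frac\sigma2s^2$, and (10) follows. The first bracket is at most $\Lambda s\|y-z\|-\frac\sigma2s^2\le\frac{\Lambda^2}{2\sigma}\|y-z\|^2$, which is (11). □

## 3. A descent method for EP

Up to and including Theorem 3.2, we assume (A1)–(A3) and $S\ne\emptyset$. By Theorem 2.1, $S$ is closed. The algorithm uses $f$ only through the map $x(\cdot)$.

**Algorithm 3.1**

Step 1. Choose $a\in K$ and $\alpha>0$ with $\alpha\ge100L$. Compute
$$y_0:=\operatorname{argmin}_{x\in K}\left[f(x,a)+\tfrac\alpha2\|x-a\|^2\right].$$
Choose $R>0$ with $R\ge4\|y_0-a\|$, define $H$ by (4), and set $k=0$.

Step 2. Compute $z_1:=x(y_k)$. If $z_1=y_k$, then STOP.

Step 3. Compute $z_{j+1}:=\frac12\,(y_k+x(z_j))$ for $j=1,\dots,15$. Set $y_{k+1}:=z_{16}$, increase $k$ by one, and return to Step 2.

All these points belong to $K$. Since $v(a)=0$, we have $y_0=x(a)$ whatever the value of $R$. If the algorithm stops, it does so at a solution, and we continue the sequence as a constant.

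To analyse one iteration, write
$$y=y_k,\quad y^+=y_{k+1},\quad z=z_{15},\quad \hat x=x(z),\quad e=y^+-y,\quad\delta=\|y^+-x(y)\|.$$
By construction, $\hat x=y+2e$.

PROPOSITION 3.1 *At every iteration,*

$$\|z-y^+\|\le\frac{\delta}{750}\le\frac{\|e\|}{300},\qquad \|e\|\le\frac43\|x(y)-y\|, \tag{12}$$

$$h(y)-h(y^+)\ge\Phi(y+2e,y+e)-\Phi(y+e,y)+\frac\alpha4\delta^2, \tag{13}$$

$$h(y^+)\le h(y)-h(y^+)+3\alpha\|e\|^2. \tag{14}$$

*Proof.* By (10), $w\mapsto\frac12(y+x(w))$ is a contraction of $K$ with ratio $q=3/5$. If $z^*$ is its fixed point, then
$$\|z_{15}-z_{16}\|\le q^{14}(1+q)\|z_1-z^*\|,\qquad \delta=\|z_{16}-z_1\|\ge(1-q^{15})\|z_1-z^*\|.$$
Since $q^{14}(1+q)/(1-q^{15})<1/750$, the first inequality in (12) holds. Next,
$$\delta\le\|e\|+\|\hat x-x(y)\|\le\|e\|+\tfrac65\left(\|e\|+\delta/750\right),$$
so $\delta\le\frac52\|e\|$. Finally,
$$2\|e\|=\|\hat x-y\|\le\|x(y)-y\|+\tfrac65\cdot\tfrac{301}{300}\|e\|,$$
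which completes (12).

By (9) and (11),
$$h(y)\ge-\Phi(y^+,y)+\tfrac{15}{32}\alpha\delta^2,\qquad h(y^+)\le-\Phi(\hat x,y^+)+\tfrac{27}{40}\alpha\|z-y^+\|^2 .$$
Subtracting and using (12) gives (13).

Convexity of $\Phi(\cdot,y^+)$ gives $-\Phi(y,y^+)\le\Phi(\hat x,y^+)$. Therefore, by (A2) for $\Phi$,
$$\Phi(\hat x,y)\le\Phi(\hat x,y^+)-\Phi(y,y^+)+\tfrac94\alpha\|e\|^2\le2\Phi(\hat x,y^+)+\tfrac94\alpha\|e\|^2 .$$
With (11) and (12), this yields $h(y)\ge-\Phi(\hat x,y)\ge2h(y^+)-3\alpha\|e\|^2$, which is (14). □

The term $\delta^2$ in (13) has a counterpart in [10, Theorem 2.5]. The faster rate comes from the other term, which by (6) is of order $\|e\|^3$ on bounded sets. We must therefore keep the iterates bounded.

Put $p=\hat x-z$ and $r=\|p\|$. By (7),
$$H'_x(\hat x,z)=\alpha\omega\,(p+\lambda v(z)),\qquad\text{where }\ \tfrac{31}{32}\le\omega\le\tfrac{33}{32},\quad\lambda=\frac{\theta(r)}{32\,\omega}.$$
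Also $e=p+(z-y^+)$, so $\frac{299}{300}\|e\|\le r\le\frac{301}{300}\|e\|$. For every $w\in K$ we have $\|y^+-w\|^2-\|y-w\|^2=2\langle e,\hat x-w\rangle-3\|e\|^2$, and hence

$$\frac{\|y^+-w\|^2-\|y-w\|^2}{2}\le\frac{\langle H'_x(\hat x,z),\hat x-w\rangle}{\alpha\omega}-\lambda\langle v(z),\hat x-w\rangle+\|z-y^+\|\,\|\hat x-w\|. \tag{15}$$

PROPOSITION 3.2 *Let $y^*\in S$ and $D=R+\|y^*-a\|$. If $\|e\|\le\frac25R$ and $\|y-y^*\|\le8D$, then $\|y^+-y^*\|\le8D$.*

*Proof.* Let $\rho=\|z-a\|$. If $\rho<7D$, then
$$\|y^+-y^*\|\le\|y^+-z\|+7D+\|a-y^*\|\le8D.$$

Suppose that $\rho\ge7D$. Let $\eta=(y^*-\hat x)/N$ for an integer $N\ge1$. By (8) and (A2),
$$\langle H'_x(\hat x,z),\hat x-y^*\rangle\le N[f(\hat x+\eta,z)-f(\hat x,z)]\le Nf(\hat x+\eta,\hat x)+Lr\|\hat x-y^*\|.$$
Since $f(y^*-\eta,y^*)\ge0$, Lemma 2.1 gives $\limsup_{N\to\infty} Nf(\hat x+\eta,\hat x)\le0$. Thus
$$\langle H'_x(\hat x,z),\hat x-y^*\rangle\le\frac{\alpha r}{100}\|\hat x-y^*\|.$$

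We have $r\le R/2$, so $\theta(r)\ge\frac23r$. The vector $\hat x-y^*$ differs from $z-a$ by $p+a-y^*$, whose norm is at most $D$. Since $\|v(z)\|\ge\frac78$,
$$\langle v(z),\hat x-y^*\rangle\ge\tfrac78(\rho-D)\ge\tfrac{21}{32}(\rho+D)\ge\tfrac{21}{32}\|\hat x-y^*\|.$$
Finally, $\|z-y^+\|\le r/299$. For $w=y^*$, the right side of (15) is therefore at most
$$\frac{r\|\hat x-y^*\|}{\omega}\left(\frac1{100}-\frac7{512}+\frac{33}{32\cdot299}\right)\le0 .$$
Hence $\|y^+-y^*\|\le\|y-y^*\|$. □

We can now prove the main result.

THEOREM 3.1 *Let (A1)–(A3) hold, let $S\ne\emptyset$, and let $\{y_k\}$ be generated by Algorithm 3.1. Put*
$$D:=R+\operatorname{dist}(a,S),\qquad\gamma:=\frac{R}{8000D^2},$$
*and suppose that $\tau\le\gamma\alpha$, which is no restriction when $\tau=0$. Then:*

*i) $h(y_k)-h(y_{k+1})\ge\gamma\alpha\|y_{k+1}-y_k\|^3$, and the decrease is strict unless $y_k\in S$;*

*ii) for every $k\ge0$,*
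$$h(y_k)\le\frac{1024\,\alpha}{\gamma^2(k+4)^2}\,;$$

*iii) $\{y_k\}$ is bounded, and all its accumulation points solve $EP$.*

*Proof.* Write $h_k=h(y_k)$, and let $e_k,\delta_k$ be the values of $e,\delta$ at iteration $k$. Let $y^*$ be a point of $S$ nearest to $a$. Applying (11) with $y=y_0$ and $z=a$ gives
$$h_0\le\tfrac{27}{40}\alpha\|y_0-a\|^2\le\tfrac{27}{640}\alpha R^2.$$

We show by induction that $h_k\le h_0$ and $\|y_k-y^*\|\le8D$. Both hold for $k=0$. Suppose they hold for $k$. Then (9) gives $\|x(y_k)-y_k\|\le\frac3{10}R$, so $\|e_k\|\le\frac25R$ by (12). Proposition 3.2 yields $\|y_{k+1}-y^*\|\le8D$.

We may thus use (6) with $R+\rho=9D$ and $\theta(\|e_k\|)\ge\frac23\|e_k\|$. Its right side is at least
$$\frac{\alpha R\|e_k\|^3}{3888D^2}\ge2\gamma\alpha\|e_k\|^3.$$
Together with (13), (A3) and $\tau\le\gamma\alpha$, this gives

$$\Delta_k:=h_k-h_{k+1}\ge\gamma\alpha\|e_k\|^3+\frac\alpha4\delta_k^2 , \tag{16}$$

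and the induction is complete. If $\Delta_k=0$, then $e_k=0$ and $\delta_k=0$, so $x(y_k)=y_k$. This proves i).

Since $\gamma\le1/R$, we have $\Delta_k\le h_0\le\alpha/\gamma^2$, and so $\Delta_k\le\alpha(\Delta_k/(\gamma\alpha))^{2/3}$. By (14) and (16),
$$h_{k+1}\le\Delta_k+3\alpha\|e_k\|^2\le4\alpha\left(\frac{\Delta_k}{\gamma\alpha}\right)^{2/3}.$$
For $b_k:=\gamma^2h_k/(64\alpha)\in[0,1]$, this reads $b_k\ge b_{k+1}+b_{k+1}^{3/2}$. We have $(1+t)^{-1/2}\le1-t/4$ on $[0,1]$. Hence, whenever $b_{k+1}>0$,
$$b_k^{-1/2}\le b_{k+1}^{-1/2}\left(1+b_{k+1}^{1/2}\right)^{-1/2}\le b_{k+1}^{-1/2}-\tfrac14 .$$
It follows that $b_k\le16/(k+4)^2$, which is ii).

Boundedness was proved above. By (9) and ii), $x(y_k)-y_k\to0$. Since $x(\cdot)$ is continuous, every accumulation point is one of its fixed points, and iii) follows. □

REMARK 3.1 For $\tau=0$, the parameters require no information on $S$. In general, let $\rho>0$ be an upper bound for $\operatorname{dist}(a,S)$. By (10), $\|y_0-a\|\le\frac{11}5\rho$. Hence $R=9\rho$ and any positive $\alpha\ge\max\{100L,\,10^5\tau\rho\}$ meet all the requirements. They give
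$$h(y_k)\le \frac{C\alpha\rho^2}{(k+4)^2},$$
where $C$ is an absolute constant. This constant is large, and we have not tried to reduce it.

THEOREM 3.2 *In addition to the hypotheses of Theorem 3.1, suppose that*

$$f(y^*,y)\le0,\quad\forall y^*\in S,\ \forall y\in K. \tag{17}$$

*Then $\{y_k\}$ converges to a solution of $EP$. Condition (17) holds if $f$ is pseudomonotone, in particular if it is monotone. It also holds if $f$ satisfies (3).*

*Proof.* Pseudomonotonicity gives (17) directly. Under (3), $f(y^*,y)\le\langle G(y^*),y^*-y\rangle\le0$, because $y^*$ minimizes $f(\cdot,y^*)$ on $K$.

By Theorem 3.1 iii), it suffices to show that $\{y_k\}$ converges. This is clear if $\sum\|e_k\|<\infty$, so suppose that $\sum\|e_k\|=\infty$.

The sequence $h_k$ is summable, and so is $\|e_k\|^2$ by (9) and (12). By (16) and the Cauchy–Schwarz inequality,
$$\sum_{k=N}^{2N-1}\delta_k\le(4Nh_N/\alpha)^{1/2}=O(N^{-1/2}).$$
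Summing over $N=1,2,4,\dots$ shows that $\sum\delta_k<\infty$.

The set $W:=\{w\in K:f(w,y)\le0\ \ \forall y\in K\}$ is closed and convex, and it contains $S$. Let $w$ be the projection of $a$ onto $W$. At iteration $k$, inequalities (8), (A2), (5) and (12) give
$$\begin{aligned}\langle H'_x(\hat x,z),\hat x-w\rangle&\le f(w,y^+)-f(\hat x,y^+)+L\|\hat x-w\|\,\|z-y^+\|\\&\le h_{k+1}+\alpha\|e_k\|^2+L\|\hat x-w\|\,\delta_k .\end{aligned}$$
All points involved remain bounded. Thus the first and third terms on the right of (15) are bounded above by summable sequences.

Put $t_k:=2\lambda/(R+\|z-a\|)$. Then $t_k\in[0,1]$, and $t_k$ lies between two fixed positive multiples of $\|e_k\|$. In particular, $\sum t_k=\infty$. Moreover,
$$\langle z-a,\hat x-w\rangle=\|y_k-w\|^2-\beta_k+O(\|e_k\|),\qquad\beta_k:=\langle a-w,y_k-w\rangle.$$
For $s_k:=\|y_k-w\|^2$, inequality (15) therefore gives
$$s_{k+1}\le(1-t_k)s_k+t_k\beta_k+\varepsilon_k,\qquad \varepsilon_k\ge0,\quad\sum\varepsilon_k<\infty .$$
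The accumulation points of $\{y_k\}$ lie in $W$, so $\limsup\beta_k\le0$. By a lemma of Xu [16, Lemma 2.5], a nonnegative sequence satisfying such a recursion, with $t_k\in[0,1]$, $\sum t_k=\infty$ and $\limsup\beta_k\le0$, tends to zero. Hence $y_k\to w$. □

We now drop (A2) and return to the exact line search of [11, Algorithm 3.2]. There $y_{k+1}$ minimizes the gap function on the segment $[y_k,x(y_k)]$. The familiar rotation example (compare [10, Example 2.2]) shows that (2) is not sufficient when $H$ is quadratic.

EXAMPLE 3.1 Let $K$ be the unit disc, $P$ the rotation by $\pi/2$, and $f(x,y)=\langle Py,x-y\rangle$. Then (2) holds with equality and $S=\{0\}$. Take the auxiliary term $\frac12\|x-y\|^2$ and $0<\|y_0\|\le\frac12$. The search direction is $-Py_0$, and $h_1(y_0-tPy_0)=\frac12(1+t^2)\|y_0\|^2$ for $t\in[0,1]$. The method never leaves $y_0$.

The auxiliary term (4) removes this obstruction.

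PROPOSITION 3.3 *Let $K$ be compact, and let $f$ be continuously differentiable and satisfy (A1) and (2). Define $H$ by (4), with any $\alpha,R>0$. Then every accumulation point of the exact line search method solves $EP$.*

*Proof.* By [11, Theorem 2.1 and the proof of Proposition 2.1], $x(\cdot)$ is continuous and $h'(y)=-\Phi'_y(x(y),y)$. Let $y\notin S$ and $d=x(y)-y\neq0$. Optimality of $x(y)$ gives $\langle\Phi'_x(x(y),y),d\rangle\le0$. By (2),
$$\langle h'(y),d\rangle\le-\langle(\Phi'_x+\Phi'_y)(x(y),y),d\rangle\le-\tfrac\alpha{32}\theta(\|d\|)\langle v'(y)d,d\rangle<0 .$$
Thus $h(y+td)<h(y)$ for some $t\in(0,1]$. If $y$ were an accumulation point, continuity would give $h(y_{k+1})<h(y)$ for some $k$. This is impossible, because $h(y_k)$ decreases to $h(y)$. □

For monotone bifunctions, short steps are in general not enough.

EXAMPLE 3.2 Let $K=[-2,2]$, $\varepsilon=10^{-4}$ and
$$f(x,y)=(1+2\varepsilon y)(x-y)+\tfrac\varepsilon2(1+\cos10y)(x-y)^2 .$$
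This bifunction is monotone and satisfies (A1) and (A2) with $L=42\varepsilon$. We have $S=\{-2\}$, and $\alpha=1$ is admissible. On $[0,1]$,
$$h_1(y)=\frac{(1+2\varepsilon y)^2}{2(1+\varepsilon+\varepsilon\cos10y)},$$
so $h_1'(3\pi/20)<0<h_1'(\pi/5)$. The minimum of $h_1$ on $[3\pi/20,\pi/5]$ is therefore smaller than both endpoint values. Since $|h-h_1|\le2/R$, the same holds for $h$ when $R$ is large. Thus Theorem 3.1 covers problems in which $h$ has local minimizers that are not solutions.

## 4. Error bounds and optimality of the rate

In this section we transfer the rate to the classical gap functions, treat the strongly monotone case, and give a matching lower bound. Testing (1) at $y+s(x-y)$ and using (A1) and (5), we obtain

$$h(y)\ge-sf(x,y)-\tfrac{17}{32}\alpha s^2\|x-y\|^2,\quad\forall x,y\in K,\ \forall s\in[0,1]. \tag{18}$$

PROPOSITION 4.1 *Under (A1), $h_\alpha\le\frac{17}{16}h$ on $K$. Hence, under the hypotheses of Theorem 3.1, $h_\alpha(y_k)=O(1/k^2)$. If $K$ is also bounded, then $\sup_{x\in K}[-f(x,y_k)]=O(1/k)$.*

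*Proof.* In (18), take $s=16/17$ for the first claim and $s=1/(k+4)$ for the last. □

The same algorithm converges linearly under either of the strong conditions used in [11], without knowledge of the modulus.

PROPOSITION 4.2 *Let (A1) and (A2) hold and $S\neq\emptyset$. Suppose that $f$ is strongly monotone with modulus $\mu>0$, or that $f$ is continuously differentiable and the left side of (2) is at least $\mu\|x-y\|^2$. Then Algorithm 3.1 satisfies*
$$h(y_{k+1})\le\left(1-\frac{\mu}{2\mu+3\alpha}\right)h(y_k).$$
*In the strongly monotone case, $h(y)\ge\frac{\mu^2}{2\mu+4\alpha}\|y-y^*\|^2$ for all $y\in K$ and $y^*\in S$.*

*Proof.* The proofs of Proposition 2.1 i) and iii) now give $f(y+2e,y+e)-f(y+e,y)\ge\mu\|e\|^2$. By (6) and (13), $h(y)-h(y^+)\ge\mu\|e\|^2$. Substituting this into (14) proves the first claim. For the second, use (18) with $x=y^*$ and $s=\mu/(\mu+2\alpha)$, together with $-f(y^*,y)\ge\mu\|y-y^*\|^2$. □

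For the lower bound, a *query* at $w$ reveals the entire function $f(\cdot,w)$. Algorithm 3.1 produces $y_k$ with $16k+1$ queries. The construction below adapts that of Park and Ryu [13] and is included for completeness.

PROPOSITION 4.3 *Let $L,\rho>0$, $N\ge1$ and $K=\mathbb R^{2N+2}$. For every deterministic method making $N$ queries, there is a monotone, $L$-Lipschitz affine map $F$ with a zero of norm $\rho$ and the following property. For $f(x,y)=\langle F(y),x-y\rangle$, the output $w$ of the method satisfies*
$$h_\alpha(w)\ge\frac{L^2\rho^2}{2\alpha(N+1)^2},\quad\forall\alpha>0 .$$

*Proof.* Let $m=N+1$. On $\mathbb R^m$, define $Q\xi=(-\xi_m,\xi_1,\dots,\xi_{m-1})$ and
$$F_0(\xi)=\frac L2(\xi-Q\xi)-\frac{L\rho}{\sqrt m}(1,0,\dots,0).$$
Since $Q$ is orthogonal, $F_0$ is monotone and $L$-Lipschitz. It vanishes at $\frac\rho{\sqrt m}(1,\dots,1)$. If $\xi_m=0$, the components of $F_0(\xi)$ sum to $-L\rho/\sqrt m$, so $\|F_0(\xi)\|\ge L\rho/m$.

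Put $F(y)=UF_0(U^\top y)$, where the orthonormal columns $u_1,\dots,u_m$ of $U$ are chosen as follows. Let $w_1,\dots,w_N$ be the queries and $w_m$ the output. Once $w_j$ is known, take $u_j$ orthogonal to $w_1,\dots,w_j$ and $u_1,\dots,u_{j-1}$; this is possible in dimension $2m$.

Only the first $j-1$ components of $U^\top w_j$ can then be nonzero. Hence $F(w_j)$ depends only on $u_1,\dots,u_j$, and the construction is consistent. Finally, $(U^\top w_m)_m=0$ and $h_\alpha=\|F\|^2/(2\alpha)$, which gives the bound. □

On this class, Algorithm 3.1 with $a=0$, $\alpha=100L$ and $R=9\rho$ reaches $h=O(L\rho^2/N^2)$ within $N$ queries. By Propositions 4.1 and 4.3, every deterministic method has $h\ge L\rho^2/(213(N+1)^2)$ on some instance. The dimension-free rate is thus optimal up to an absolute factor.

## 5. Applications to variational inequalities and games

Consider first the mixed variational inequality given by
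$$f(x,y)=\langle F(y),x-y\rangle+J(x)-J(y),$$
where $F$ is monotone and $L$-Lipschitz, and $J:K\to\mathbb R$ is convex and lower semicontinuous. Then $f$ is monotone, and $J$ cancels in (A2). Theorems 3.1 and 3.2 apply with $\tau=0$ whenever a solution exists. In contrast with [11, Section 5], $J$ need not be differentiable. Taking $F=\nabla\psi$, for a convex $\psi$ with Lipschitz gradient, covers the minimization of $\psi+J$ on $K$.

Consider next a game with joint feasible set $K$. Player $i$ has a cost $c_i:\mathbb R^n\to\mathbb R$ that is convex and differentiable in the player's own variable. The variational equilibria are the solutions of $EP$ for the Nikaido–Isoda bifunction
$$f(x,y)=\sum_i\,[c_i(x_i,y_{-i})-c_i(y)],$$
and $G=(\nabla_ic_i)_i$ is the pseudo-gradient.

PROPOSITION 5.1 *Suppose that $S\ne\emptyset$ and that $y\mapsto(\nabla_ic_i(x_i,y_{-i}))_i$ is $L$-Lipschitz for every $x$.*

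*i) If (3) holds, then Algorithm 3.1 decreases $h$, satisfies $h(y_k)=O(1/k^2)$, and converges to a variational equilibrium.*

*ii) If $G$ is monotone on $K$ and each Hessian $\nabla^2_{ii}c_i$ exists and is $M$-Lipschitz, then the conclusions of Theorem 3.1 hold, provided that $M\le2\gamma\alpha$.*

*Proof.* Assumptions (A1) and (A2) hold, since $f'_x(x,y)=(\nabla_ic_i(x_i,y_{-i}))_i$. For i), use Proposition 2.1 ii) and Theorems 3.1 and 3.2. For ii), the matrix $f''_{xx}(x,y)$ is block diagonal with blocks $\nabla^2_{ii}c_i(x_i,y_{-i})$, so Proposition 2.1 iv) applies. □

Part i) has the hypotheses of [10, Theorem 2.5]. By Proposition 4.1, it gives $O(1/k^2)$ for the regularized Nikaido–Isoda gap, where that theorem gives $o(1/k)$.

Part ii) does not need the linearization condition, and its requirement on $\alpha$ can always be met by Remark 3.1. With $M=0$ it covers every solvable monotone quadratic game. Such games can violate (3) [10, Example 2.7].

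## 6. Concluding remarks

For solvable problems satisfying (A1) and (A2), descent on one fixed gap function attains the optimal order $1/k^2$ under monotonicity, under (2), or under (3). Strict monotonicity and compactness are not needed, and in the monotone case neither is differentiability.

The analysis assumes that $L$ is known and that the subproblems are solved exactly. Their auxiliary term is not quadratic. However, freezing the gradient of the second term in (4) gives a fixed point iteration with ratio $1/16$, whose steps are ordinary proximal subproblems. We leave open the treatment of inexact subproblems, adaptive parameters with smaller constants, and convergence of the whole sequence without (17).
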